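# A Computational Price for Missing Negatives in High-Dimensional Online Class-Prior Tracking, under Planted-Subgraph Conjectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A drifting class prior can be tracked from positive and unlabeled (PU) source data at the same temporal rate as from fully labeled data, provided that a statistic separating the classes is given. We ask: *does this remain true for efficient learners that must find the statistic themselves?* We consider bounded $p$-dimensional features with bounded second moments and constant mean separation, and plentiful unlabeled source data. Let $T$ be the horizon, $V$ the variation budget, and $m=(1-\pi_0)^2n_+$, where $n_+$ counts the labeled positives and $\pi_0$ is the known source prior. Our results hold when $T,n_+\le p$, $1\le V^2\le Tm/p$, and $\sqrt p\log p\lesssim m\le(TV^2p^2)^{1/5}$.

Up to logarithms, the minimax cumulative squared tracking error is $(TV^2p^2)^{1/5}$, which does not depend on $m$. We give a polynomial-time learner with error $\widetilde O((TV^2p^2/m)^{1/4})$. For polynomially scaling parameters, no polynomial-time learner improves on it by a polynomial factor, assuming the planted clique conjecture when $m=p^{1/2+o(1)}$ and the planted dense subgraph recovery conjecture otherwise. In one example, removing the labeled negatives leaves the minimax error at $T^{7/10}$ and, under the planted clique conjecture, raises the best polynomial-time error from $T^{7/10}$ to $T^{3/4}$.

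## 1 Introduction

Under class-prior shift, the class proportions move while the class-conditional distributions stay fixed. Online methods follow the proportions from an unlabeled stream by monitoring a statistic whose class means differ (Wu et al., 2021; Bai et al., 2022; Baby et al., 2023). Over $T$ rounds with total variation $V$, the optimal cumulative squared error is of order $T^{1/3}V^{2/3}$ (Baby & Wang, 2019).

Anonymous (2026) showed that this rate survives when the source contains only positive and unlabeled (PU) examples. The missing negatives add a finite-source term and leave the temporal term unchanged. That analysis takes the statistic and its separation as given, and lists the choice of the statistic as a limitation. In high dimension this choice is a substantial part of the problem. The source data may supply only a weak statistic, while the drifting stream contains information about a better one.

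This raises our question: *how far can the guarantee be extended when the statistic has to be learned in polynomial time?*

We answer it in the high-dimensional regime (2) below. Supervision enters through $m=(1-\pi_0)^2n_+$, and the relevant rates are

$$E_{\rm stat}:=(TV^2p^2)^{1/5},\qquad E_{\rm poly}:=\Big(\frac{TV^2p^2}{m}\Big)^{1/4}=E_{\rm stat}\Big(\frac{E_{\rm stat}}m\Big)^{1/4}.\tag{1}$$

With unlimited computation, the stream makes up for the missing negatives and the optimal error is $E_{\rm stat}$. Under standard average-case conjectures, the optimal polynomial-time error is $E_{\rm poly}$. For efficient learners, the missing negatives therefore *multiply* the cost of drift by $(1-\pi_0)^{-1/2}$.

The obstruction is sparsity in time. A path can spend its variation on a few short excursions, each too weak to locate. Together they determine a good statistic, but finding them is as hard as finding a planted subgraph.

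Our contributions, all within regime (2), are as follows.

- We construct a polynomial-time learner with error $\widetilde O(E_{\rm poly})$ that does not know $V$ (Theorem 1).
- We prove a lower bound for all polynomial-time learners that matches up to subpolynomial factors (Theorem 3). It assumes the planted clique conjecture for $m=p^{1/2+o(1)}$ and the planted dense subgraph recovery conjecture for larger $m$. Its main tool is an exact simulation of a shared hidden sign from independent pairwise signs (Lemma 1).
- We compare these bounds with the unrestricted benchmark $E_{\rm stat}$ (Theorem 2). This gives problems in which labeled negatives do not change the minimax rate but, under the conjectures, are needed to attain it efficiently (Corollary 1).

Appendix A discusses further related work and the origins of our tools.

## 2 Problem Formulation and Performance Metric

**Features and data.** Let $\mathcal P_p$ contain all pairs $(P_+,P_-)$ of distributions on $\mathbb R^p$ such that both satisfy $\|X\|^2\le p$ and $\mathbb E XX^\top\preceq I$, and their means satisfy $\|\mu_+-\mu_-\|\ge1/2$. Thus a well-separated linear statistic exists, but its direction is unknown.

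Write $P_\pi=\pi P_++(1-\pi)P_-$. The learner receives $n_+$ examples from $P_+$ and $n_u$ from $P_{\pi_0}$. The prior $\pi_0\in[0,1)$ is known, and $T+n_+\le n_u\le p^{O(1)}$. The case $\pi_0=0$ is *positive–negative* (PN) supervision. Put $\gamma=1-\pi_0$ and $m=\gamma^2n_+$. At round $t$, the learner predicts $\widehat\pi_t$ and then sees $X_t\sim P_{\pi_t}$. The path is deterministic and all observations are independent.

**Prior-tracking error.** We use the loss of Anonymous (2026), $L_T=\sum_{t\le T}(\widehat\pi_t-\pi_t)^2$. The *risk* of a learner is the supremum of $\mathbb EL_T$ over $\mathcal P_p$ and over paths with $\sum_t|\pi_t-\pi_{t-1}|\le V$.

**Parameter regime.** For a large absolute constant $C_0$, we assume throughout that $p\ge2$ and

$$T,n_+\le p,\qquad 1\le V^2\le Tm/p,\qquad C_0\sqrt p\log p\le m\le E_{\rm stat}.\tag{2}$$

The lower bound on $m$ is the analogue of the source stability condition of Anonymous (2026). It allows a source-trained statistic to be calibrated. Since $E_{\rm stat}^5\le T^2mp\le T^2E_{\rm stat}^3$ and $E_{\rm poly}^4\le T^2p$, we have

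$$V\le\sqrt p\le m\le E_{\rm stat}\le E_{\rm poly}\le T\le p.\tag{3}$$

**Hardness assumptions.** In $\mathrm{PDS}(n,k,\rho)$, a set $S\subseteq[n]$ of size $k$ is drawn uniformly. We observe independent signs $A_{ij}=A_{ji}$, $i<j$, with mean $\rho$ if $i,j\in S$ and mean zero otherwise. Call the problem *hard* if no randomized polynomial-time algorithm outputs $S$ with probability $1-o(1)$.

**Conjecture 1** (planted clique; see Alon et al., 1998; Brennan et al., 2018). *For fixed $\alpha\in(0,1/2)$, $\mathrm{PDS}(n,\lceil n^\alpha\rceil,1)$ is hard.*

**Conjecture 2** (planted dense subgraph recovery; Chen & Xu, 2016; Bresler & Jiang, 2023, Conjecture 2). *For fixed $\delta>0$ and $1/2<\alpha<\min\{1,1/2+\delta\}$, $\mathrm{PDS}(n,\lceil n^\alpha\rceil,n^{-\delta})$ is hard.*

**Notation.** Put $\ell=20\log p$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and a tilde also hides powers of $\ell$. A zero vector is normalized to an arbitrary unit vector. As usual, we ignore exponentially small rounding errors in computations.

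## 3 Learning the Statistic from the Target Stream

### 3.1 Reduction to finding a direction

Pair each target observation and each labeled positive with its own source-unlabeled example, $U_t$ or $U_i'$. Set $Y_t=(X_t-U_t)/2$ and $D_i=(X_i^+-U_i')/2$. These vectors are independent, with squared norm at most $p$ and second-moment matrix at most $I$. With $\Delta=(\mu_+-\mu_-)/2$,

$$\mathbb EY_t=(\pi_t-\pi_0)\Delta,\qquad \mathbb ED_i=\gamma\Delta,\qquad \tfrac14\le\|\Delta\|\le1 .$$

The separation of a unit vector $u$ is $\kappa(u)=\langle u,\Delta\rangle$.

Let $u_0$ be the normalized sum of the first $\lfloor n_+/2\rfloor$ vectors $D_i$. Its guaranteed separation is about $\sqrt{m/p}$ (Lemma 3). Substituting this value into the temporal term of Anonymous (2026, Theorem 1) gives $E_{\rm stat}(E_{\rm stat}/m)^{2/3}$. We use the stream to reduce the exponent $2/3$ to $1/4$.

Split the stream into four subsequences $Y_i^l=Y_{4(i-1)+l}$, $l=1,\dots,4$, with means $y_i^l\Delta$. *Stage $j$* is the end of round $4j$. At that stage, $y^l$ denotes $(y^l_1,\dots,y^l_j)$. Each $y^l$ has variation at most $V$, and

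$$\|y^l-y^{l'}\|^2\le\|y^l-y^{l'}\|_1\le V.\tag{4}$$

Define the *energy* $W_j=\sum_{i\le j}(y_i^4)^2$.

A *direction finder* outputs at each stage a list of at most $p+2$ unit vectors, including $u_0$. It may use subsequences 1–3 and the first half of the $D_i$. It has *threshold $(E,\Lambda)$* if, at each stage with $W_j\ge\Lambda E$, the list contains with probability $1-O(1/m)$ a vector satisfying $\kappa(u)^2\ge W_j/(\Lambda p)$.

A finder defines the following learner. It predicts $\pi_0$ in the first four rounds, and at stage $j$ it performs three steps.

1. Estimate $\kappa(u)$ for each listed $u$ by a clipped mean over the second half of the $D_i$. Select the $u$ with the largest $|\widehat\kappa(u)|$.
2. Apply an adaptive-window smoother to $\langle u,Y_1^4\rangle,\dots,\langle u,Y_j^4\rangle$. Divide its output by $\widehat\kappa(u)$ to obtain $\widehat y_j$, with $\widehat y_j=0$ if $\widehat\kappa(u)=0$.
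3. Predict $\mathrm{proj}_{[0,1]}(\pi_0+\widehat y_j)$ in the next four rounds.

The clipped mean and the smoother are specified in Appendix B.1.

**Proposition 1.** *Assume (2). If the finder has threshold $(E,\Lambda)$ with $E_{\rm stat}\le E\le T$ and $\Lambda\ge1$, then the learner has risk $O(\ell^3\Lambda E)$.*

### 3.2 A polynomial-time finder

Let $\mathsf B_w$ sum a sequence over consecutive blocks of length $w$ and divide by $\sqrt w$, padding the last block with zeros. Then $\|\mathsf B_w\|\le1$. Let $\mathbf Y^l$ be the $j\times p$ matrix with rows $Y_i^l$. Besides $u_0$, the finder lists the normalization of $\sum_iv_iY_i^3$ for each of the following weight vectors $v$.

- **Spectral weights.** For $w=1,\dots,T$, take $v=\mathsf B_w^\top\widehat s$, where $\widehat s$ is a top left singular vector of $G_w=(\mathsf B_w\mathbf Y^1)(\mathsf B_w\mathbf Y^2)^\top$.
- **Pilot weights.** For $i\le j$, let $\widehat x_i$ be the output of the smoother on $\langle u_0,Y_1^1\rangle,\dots,\langle u_0,Y_i^1\rangle$. Take $v=\widehat x/\|\widehat x\|$.

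**Theorem 1.** *Assume (2). This finder has threshold $(E_{\rm poly},C\ell^5)$ for an absolute constant $C$. The resulting learner runs in polynomial time, does not use $V$, and has risk $O(\ell^8E_{\rm poly})$.*

*Proof sketch.* Average the path over blocks of length about $Tp/E_{\rm poly}^2$. If enough energy survives, the spectral weights correlate with the path. Otherwise, bounded variation forces most of the energy into excursions that are visible through $u_0$, and the pilot weights correlate with the path. Appendix B.3 gives the proof.

### 3.3 The benchmark without a time constraint

**Theorem 2.** *Assume (2). Every learner has risk $\gtrsim E_{\rm stat}$. A learner that knows $V$ and has unlimited computation attains risk $O(\ell^4E_{\rm stat})$.*

The upper bound searches over all piecewise-constant weight vectors with few pieces (Appendix B.4). The lower bound uses Assouad's lemma (Appendix C.1).

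## 4 A Lower Bound for Polynomial-Time Tracking

### 4.1 Reduction from planted subgraphs

Parameters indexed by $p$ *scale polynomially* if they are computable in time $p^{O(1)}$ and each of $T,V,m$ equals $p^{c+o(1)}$ for its own constant $c$.

**Theorem 3.** *Let the parameters scale polynomially and satisfy (2) for all large $p$. Fix $\epsilon>0$.*

*(a) Under Conjecture 1, no randomized polynomial-time learner has risk at most $p^{-\epsilon}(\sqrt p/m)^{1/2}E_{\rm poly}$ for all large $p$.*

*(b) Under Conjecture 2, if $m\ge p^{1/2+c}$ for a constant $c>0$, no such learner has risk at most $p^{-\epsilon}E_{\rm poly}$ for all large $p$.*

*Both statements hold even if the learner knows $V$ and $P_{\pi_0}$ and sees the entire stream before predicting.*

Part (a) matches Theorem 1 when $m=p^{1/2+o(1)}$, and part (b) matches it otherwise.

All our lower bounds use one family of distributions. For $\theta\in\{\pm1\}^p$ and an *amplitude* $z$, let $Q_{\theta,z}$ be the law of $\sqrt p\,\varepsilon e_J$. Here the *cell* $J$ is uniform on $[p]$, and given $J$ the sign $\varepsilon$ has mean $z\theta_J$. This law is affine in $z$, with mean $z\theta/\sqrt p$ and second-moment matrix $I$. Hence

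$$P_+=Q_{\theta,\gamma/2},\qquad P_-=Q_{\theta,-\pi_0/2},\qquad P_\pi=Q_{\theta,(\pi-\pi_0)/2}\tag{5}$$

defines a member of $\mathcal P_p$. The bounded statistic $\mathbf 1\{\langle\theta,X\rangle>0\}$ has class-mean separation $1/4$. So the statistic assumed by Anonymous (2026) exists in this family.

Given a planted-subgraph instance, we assign a block of rounds to each vertex and move the prior only on the planted blocks. We must then generate data from (5) without knowing which blocks are planted. Observations in one cell share a hidden sign $\theta_J$, which creates correlations of every even order. A graph supplies only pairwise information. The next lemma converts one into the other exactly.

**Lemma 1.** *Let $r\le R$ and let $z\in[-1,1]^r$ be unknown. Suppose we are given independent signs $\psi_{st}$, $s<t$, with means $R^2z_sz_t$. In time polynomial in $R$, we can generate $(\varepsilon_1,\dots,\varepsilon_r)$ with the following law: draw a uniform sign $\theta$, then draw independent signs with means $\theta z_1,\dots,\theta z_r$.*

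*Proof sketch of Theorem 3.* Each cell contains at most about $\log p$ positive or target observations, so Lemma 1 loses only logarithmic factors. Edges supply the signs for pairs from different blocks. Degrees into a reserved vertex set supply the signs for pairs within a block and for pairs involving a labeled positive. An accurate tracker then reveals most planted vertices, and a degree test recovers the rest. The full proof is in Appendices C.2 and C.3.

### 4.2 Comparison with PN source supervision

**Corollary 1.** *Assume (2) and $n_+=\lfloor E_{\rm stat}\rfloor$. Compare the PU problem with the PN problem that has the same sample sizes.*

1. *Both have minimax risk $\widetilde\Theta(E_{\rm stat})$, and in the PN problem this is attained in polynomial time.*
2. *In the PU problem, risk $\widetilde O((1-\pi_0)^{-1/2}E_{\rm stat})$ is attained in polynomial time. For polynomially scaling parameters, Conjectures 1 and 2 rule out a polynomial-time improvement by any factor $p^\epsilon$.*

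*Proof.* Setting $\pi_0=0$ raises $m$ to $n_+$ and preserves (2). Apply (1) and Theorems 1–3. ∎

For example, take $p=T$, $V=T^{1/4}$, $n_+=\lfloor T^{7/10}\rfloor$ and $1-\pi_0=T^{-1/10}\log T$. Then $m=p^{1/2+o(1)}$, so only the planted clique conjecture is needed. Up to factors $T^{o(1)}$, the optimal risks are as follows.

| | PN source | PU source |
|---|---|---|
| Unlimited computation | $T^{7/10}$ | $T^{7/10}$ |
| Polynomial time | $T^{7/10}$ | $T^{3/4}$ |

At constant separation, the finite-source term of Anonymous (2026) is $\widetilde O(T/m)=\widetilde O(T^{1/2})$ here. Adding it to the PN rate does not account for the gap.

## 5 Conclusion and Limitation

In regime (2), the conclusion that labeled negatives do not affect the tracking rate extends to learned statistics if computation is unlimited. Under the two conjectures it does not extend to polynomial time, where the optimal rate is $E_{\rm poly}$ and scales as $(1-\pi_0)^{-1/2}$.

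**Limitations.** The computational lower bound is conditional and sharp only up to subpolynomial factors. We assume constant mean separation and plentiful unlabeled source data. We do not determine the efficient rate for $T>p$ or $V^2>Tm/p$. Our learner stores raw observations. The results concern squared tracking error, and we claim no gap for classification regret.

## References

N. Alon, M. Krivelevich, and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

Anonymous. Online adaptation to class-prior shift from positive and unlabeled data. Under review at ICLR 2027, 2026.

E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335, 2024.

D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.

D. Baby, S. Garg, T.-C. Yen, S. Balakrishnan, Z. Lipton, and Y.-X. Wang. Online label shift: Optimal dynamic regret meets practical algorithms. *NeurIPS*, 2023.

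Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama, and Z.-H. Zhou. Adapting to online label shift with provable guarantees. *NeurIPS*, 2022.

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

M. Brennan and G. Bresler. Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. *COLT*, 2019.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

M. Brennan, G. Bresler, and W. Huleihel. Universality of computational lower bounds for submatrix detection. *COLT*, 2019.

G. Bresler and T. Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. *COLT*, 2023.

Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016.

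A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 1997.

V. Karagulyan and M. Ndaoud. Adaptive mean estimation in the hidden Markov sub-Gaussian mixture model. arXiv:2406.12446, 2024.

M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

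R. Wu, C. Guo, Y. Su, and K. Weinberger. Online adaptation to label distribution shift. *NeurIPS*, 2021.

R. Wu, S. Datta, et al. Online feature updates improve online (generalized) label shift adaptation. arXiv:2402.03545, 2024.

X. Yi, Z. Wang, Z. Yang, C. Caramanis, and H. Liu. More supervision, less computation: Statistical-computational tradeoffs in weakly supervised learning. *NeurIPS*, 2016.

Y. Zhang and N. Weinberger. Mean estimation in high-dimensional binary Markov Gaussian mixture models. *NeurIPS*, 2022.

## A Additional related work

The lower bounds of Baby et al. (2023) and Anonymous (2026) are information-theoretic and are matched by efficient methods. Wu et al. (2024) update the features during online label shift and retain similar regret rates. We know of no earlier statistical–computational gap for class-prior tracking.

The idea that supervision can substitute for computation appears in Yi et al. (2016) and Azar & Nadler (2024). They study static Gaussian classification with a sparse mean difference, using statistical-query and low-degree lower bounds respectively. Ma et al. (2026) give low-degree evidence of hardness for drifting halfspaces with labeled data. In our construction the mean difference is dense, the stream is unlabeled, and the hardness comes from a reduction. Schramm & Wein (2022) give low-degree evidence for Conjecture 2.

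Our hard instance resembles sparse PCA with time as the sparse axis. The closest reductions are those of Berthet & Rigollet (2013), Brennan et al. (2018), and Brennan & Bresler (2019). Here the reduction must produce two-component mixtures together with a labeled sample that shares their hidden direction. Lemma 1 and the degree signs serve this purpose.

Several tools are borrowed. Lemma 6 is a rejection kernel in the style of Ma & Wu (2015) and Brennan et al. (2018; 2019). Family (5) is the perturbation of Paninski (2008). The smoother is the interval-intersection form of Lepski's method (Goldenshluger & Nemirovski, 1997). Block averaging followed by a spectral step is used for hidden Markov mixtures by Zhang & Weinberger (2022) and Karagulyan & Ndaoud (2024).

## B Proofs for online prior tracking

### B.1 Elementary tools

For $\lambda\ge1$, let $\mathrm{cs}_\lambda(\xi)$ be the sum of the numbers $\xi_i$ after each is clipped to $[-\lambda^{-1/2},\lambda^{-1/2}]$.

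**Lemma 2.** *If the $\xi_i$ are independent and $\sum_i\mathbb E\xi_i^2\le1$, then $|\mathrm{cs}_\lambda(\xi)-\sum_i\mathbb E\xi_i|\le4\sqrt\lambda$ with probability at least $1-2e^{-\lambda}$.*

*Proof.* Clipping changes the total mean by at most $\sqrt\lambda\sum_i\mathbb E\xi_i^2\le\sqrt\lambda$. Bernstein's inequality bounds the remaining deviation by $\sqrt{2\lambda}+\frac43\sqrt\lambda$. ∎

The *clipped mean* of $Z_1,\dots,Z_h$ is $h^{-1/2}\mathrm{cs}_\ell(Z/\sqrt h)$. For independent variables with $\mathbb EZ_i^2\le1$, it is within $4\sqrt{\ell/h}$ of their average mean with probability at least $1-2e^{-\ell}$.

**Lemma 3.** *Let $Y_i$ be independent, with $\mathbb EY_i=x_i\Delta$, $\|Y_i\|^2\le p$ and $\mathbb EY_iY_i^\top\preceq I$. Fix $v$ with $\|v\|\le1$ and $\langle v,x\rangle^2\ge H$, where $0<H\le p$. With probability at least $1-64/H-e^{-\ell}$, the normalization $u$ of $Z=\sum_iv_iY_i$ satisfies $\kappa(u)^2\gtrsim H/(p\ell)$.*

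*Proof.* Put $g=|\langle v,x\rangle|$. The variable $\langle Z,\Delta\rangle$ has mean $\pm g\|\Delta\|^2$ and variance at most $\|\Delta\|^2$. By Chebyshev's inequality, $|\langle Z,\Delta\rangle|\ge g/32$ except with probability $64/H$. Also $\mathbb E\|Z\|\le g+\sqrt p$. McDiarmid's inequality gives $\|Z\|\le g+\sqrt p+\sqrt{2p\ell}$ except with probability $e^{-\ell}$. Divide the two bounds. ∎

Constant weights on the first half of the $D_i$ give

$$\kappa(u_0)^2\gtrsim m/(p\ell)\quad\text{with probability }1-O(1/m).\tag{6}$$

**The smoother.** The input is $Z_1,\dots,Z_j$. For each dyadic $h\le j$, let $I_h$ be the interval of radius $5\sqrt{\ell/h}$ around the clipped mean of the last $h$ inputs. Take the largest $h$ for which $\bigcap_{h'\le h}I_{h'}$ is nonempty, and output the midpoint of this intersection.

For a sequence $x$, let $\beta_{j,h}(x)=h^{-1}\sum_{i=j-h+1}^jx_i-x_j$, and define

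$$r_j(x,\tau)=\frac\tau j+\sum_{h\le j\text{ dyadic}}\min\Big\{\frac\tau h,\ \beta_{j,h}(x)^2\Big\}.$$

This is nondecreasing in $\tau$, and $r_j(x,c\tau)\le c\,r_j(x,\tau)$ for $c\ge1$.

**Lemma 4.** *Let the inputs be independent, with $\mathbb EZ_i^2\le1$ and $\mathbb EZ_i=\kappa x_i$. Let $\bar\kappa>0$ satisfy $\bar\kappa\ge|\kappa|$. With probability at least $1-2je^{-\ell}$, the output $\widehat x_j$ satisfies $(\widehat x_j-\kappa x_j)^2\lesssim\ell\bar\kappa^2r_j(x,\bar\kappa^{-2})$.*

*Proof.* Work on the event that all clipped means have their stated accuracy. Let $h\le j$ be the largest dyadic number such that $|\kappa\beta_{j,h'}(x)|\le1/\sqrt{h'}$ for every dyadic $h'\le h$. All these intervals $I_{h'}$ contain $\kappa x_j$. The output therefore lies in $I_h$, and its squared error is at most $100\ell/h$. By maximality, either $2h>j$ or $\bar\kappa^2\beta_{j,2h}(x)^2>1/(2h)$. In both cases $1/h\le2\bar\kappa^2r_j(x,\bar\kappa^{-2})$. ∎

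**Lemma 5.** *Let $x\in[-1,1]^J$ have variation at most $V$, where $J\le T$ and $V\ge1$. For every $\tau>0$ and integer $w\ge1$,*

$$\sum_{j\le J}r_j(x,\tau)\lesssim\ell\big\{\tau+(TV^2\tau^2)^{1/3}\big\},\tag{7}$$

$$\sum_{j\le J}r_j(x,\tau)\lesssim\ell\big\{\tau+\|\mathsf B_wx\|^2+V\sqrt{\tau w}\big\}.\tag{8}$$

*Proof.* We have $\sum_j\tau/j\lesssim\ell\tau$, and there are $O(\ell)$ dyadic scales. So it suffices to bound $\Sigma_h=\sum_{j\ge h}\min\{\tau/h,\beta_{j,h}(x)^2\}$ for each $h$.

Each increment of $x$ lies in at most $h$ windows, so $\sum_j|\beta_{j,h}(x)|\le hV$. Since $\min\{c,\beta^2\}\le\sqrt c\,|\beta|$,

$$\Sigma_h\le\min\{T\tau/h,\ V\sqrt{\tau h}\}\le(T\tau/h)^{1/3}(V\sqrt{\tau h})^{2/3}=(TV^2\tau^2)^{1/3}.$$

This proves (7). The bound $\Sigma_h\le V\sqrt{\tau h}$ also handles the scales $h\le w$ in (8).

For $h>w$, let $\bar x$ replace each entry of $x$ by the average of its zero-padded block. Then $\|\bar x\|\le\|\mathsf B_wx\|$ and $\|x-\bar x\|_1\le w(V+1)\le2wV$. The linear map $x\mapsto(\beta_{j,h}(x))_j$ has norm at most 2 in both the 1-norm and the 2-norm. Hence

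$$\Sigma_h\le\sum_j\Big\{2\beta_{j,h}(\bar x)^2+2\sqrt{\tau/h}\,|\beta_{j,h}(x-\bar x)|\Big\}\le8\|\mathsf B_wx\|^2+8V\sqrt{\tau w}.\qquad∎$$

### B.2 Proof of the reduction to finding a direction

*Proof of Proposition 1.* Write $y=y^4$, and let $j_0$ be the last stage with $W_j<\Lambda E$. Set $H_j=m$ for $j\le j_0$ and $H_j=W_j/\Lambda\ge E$ for $j>j_0$.

Fix a stage $j$, and let $\bar\kappa$ be the largest $|\kappa(u)|$ on its list. By (6) and the threshold property, $\bar\kappa^2\gtrsim H_j/(p\ell)$ with probability $1-O(1/m)$.

The estimate $\widehat\kappa(u)$ is $\gamma^{-1}$ times the clipped mean of $\langle u,D_i\rangle$ over the second half of the $D_i$. This half is independent of the list. With probability $1-O(1/m)$, all these estimates therefore have error at most $6\sqrt{\ell/m}$. This is at most $\bar\kappa/4$, because $H_j\ge m\ge C_0\sqrt p\log p$. The selected direction then satisfies $|\widehat\kappa|\ge3\bar\kappa/4$ and $|\kappa|\le\bar\kappa$.

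The selected direction is independent of subsequence 4, so Lemma 4 applies to the smoother output $\widehat x_j$. Write

$$\widehat y_j-y_j=\frac{\widehat x_j-\kappa y_j}{\widehat\kappa}+y_j\frac{\kappa-\widehat\kappa}{\widehat\kappa}.$$

It follows that

$$\mathbb E\min\{1,(\widehat y_j-y_j)^2\}\lesssim\ell^2\Big\{r_j\Big(y,\frac p{H_j}\Big)+\frac{p\,y_j^2}{mH_j}\Big\}+\frac1m.\tag{9}$$

By (2) and (3), each of $p/m$, $T/m$, $V$ and $V\sqrt{p/m}$ is at most $E$. We sum the two terms in braces separately over the early and late stages.

- For $j\le j_0$, (8) with $w=1$ bounds the first sum by $O(\ell\Lambda E)$. The second is $pW_{j_0}/m^2\le\Lambda E$.
- For $j>j_0$, (7) with $\tau=p/E$ bounds the first sum by $O(\ell E)$, since $TV^2p^2\le E^5$. The second is $(\Lambda p/m)\sum_{j>j_0}y_j^2/W_j\le\Lambda E(1+\log T)$.

Finally, reusing each estimate for four rounds gives

$$L_T\le4+8V+8\sum_j\min\{1,(\widehat y_j-y_j)^2\}.$$

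Taking expectations and applying (9) proves the claim. ∎

### B.3 Proof of the polynomial-time upper bound

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $Z_i$ be independent centered matrices with both dimensions at most $p$ and $\|Z_i\|\le L$. Suppose that $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $\sigma^2$. Then $\|\sum Z_i\|\lesssim\ell(\sigma+L)$ with probability at least $1-2pe^{-\ell}$.

*Proof of Theorem 1.* Put $E=E_{\rm poly}$ and $\Lambda=C_2\ell^5$. We choose a large constant $C_1$ first, and then $C_2$ much larger. Fix a stage with $W_j\ge\Lambda E$. Let $w=\lceil Tp/E^2\rceil$ and $N=\lceil j/w\rceil$. By (1) and (3), $w\le T$ and

$$Np\le2E^2,\qquad N\le2E,\qquad p/w\le E,\qquad V\sqrt{wp/m}\le\sqrt2E.\tag{10}$$

Write $s^l=\mathsf B_wy^l$ and $F=\|s^3\|^2$. By (4), $\|s^l-s^3\|\le\sqrt E$.

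**Case 1: $F\ge W_j/(C_1\ell^3)$.** Let $\xi_i^l=Y_i^l-\mathbb EY_i^l$, so that

$$\mathsf B_w\mathbf Y^l=s^l\Delta^\top+\Xi_l,\qquad \Xi_l=w^{-1/2}\sum_ie_{\lceil i/w\rceil}(\xi_i^l)^\top .$$

For a fixed matrix $M$, the summands of $\Xi_lM$ have variance parameter $\sigma^2\le\max\{\|M\|_F^2,N\|M\|^2\}$ and norm at most $2\sqrt{p/w}\,\|M\|$. Take $M=I$, and then $M=g$ for a fixed vector $g$. With probability at least $1-2pe^{-\ell}$ each, (10) gives

$$\|\Xi_l\|\lesssim\ell\sqrt p,\qquad\|\Xi_lg\|\lesssim\ell\sqrt E\,\|g\|.\tag{11}$$

Next condition on $\Xi_2$ and take $M=\Xi_2^\top$. On the first event in (11), the summands $Z_i$ of $\Xi_1\Xi_2^\top$ have $\sigma^2\le N\|\Xi_2\|^2\lesssim\ell^2E^2$. Their norms are $\|Z_i\|=w^{-1/2}\|\Xi_2\xi_i^1\|$.

We truncate these summands at $L=C\ell E$, for a suitable absolute constant $C$. By independence and (11) with $g=\xi_i^1$, the unconditional probability that $\|Z_i\|>L$ is at most $2pe^{-\ell}$. By Markov's inequality, outside an event for $\Xi_2$ of probability $2p^2e^{-\ell/2}$, the conditional probability is at most $e^{-\ell/2}=p^{-10}$ for every $i$. Always $\|Z_i\|\le4p^2$. Hence setting the large summands to zero alters the sum with conditional probability at most $p^{-9}$, and moves its mean by at most $4p^{-7}$. Truncation and centering do not increase $\sigma^2$. Matrix Bernstein now gives $\|\Xi_1\Xi_2^\top\|\lesssim\ell^2E$.

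Expand $G_w$ and use (11) with $g=\Delta$ for the cross terms. With probability $1-O(1/p)$,

$$\big\|G_w-\|\Delta\|^2s^3(s^3)^\top\big\|\lesssim\ell^2E+\ell\sqrt{FE}.$$

Since $F\ge(C_2/C_1)\ell^2E$, the left side is at most $\|\Delta\|^2F/4$. Therefore

$$\tfrac34\|\Delta\|^2F\le\|G_w\|=\|G_w^\top\widehat s\|\le\|\Delta\|^2\big(\sqrt F\,|\langle\widehat s,s^3\rangle|+F/4\big).$$

So the spectral weights satisfy $\langle v,y^3\rangle^2=\langle\widehat s,s^3\rangle^2\ge F/4$.

**Case 2: $F<W_j/(C_1\ell^3)$.** Apply (6), Lemma 4 at each $i\le j$, and (8) with $\tau=p/m$. By (10), with probability $1-O(1/m)$,

$$\|\widehat x/\kappa(u_0)-y^1\|^2\lesssim\ell^3\big\{p/m+\|s^1\|^2+V\sqrt{wp/m}\big\}\lesssim\ell^3(E+F).$$

By (4) and the choice of constants, $\|\widehat x/\kappa(u_0)-y^3\|^2\le W_j/8$ and $\|y^3\|^2\ge W_j/2$. The angle between $\widehat x/\kappa(u_0)$ and $y^3$ is thus at most $30^\circ$. So the pilot weights satisfy $\langle v,y^3\rangle^2\ge W_j/4$.

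In both cases, $v$ is independent of subsequence 3, has norm at most 1, and satisfies $\langle v,y^3\rangle^2\ge W_j/(4C_1\ell^3)\ge m$. Lemma 3 gives a listed direction with $\kappa(u)^2\ge W_j/(\Lambda p)$, with probability $1-O(1/m)$. Proposition 1 completes the proof. ∎

### B.4 Proof of the unrestricted upper bound

Put $E=E_{\rm stat}$ and $\lambda=2\ell E^2/p$. Let $\mathcal Q$ contain the nonzero vectors in $(T^{-1}\mathbb Z\cap[-1,1])^j$ with at most $1+E^2/p$ constant pieces. Each piece is specified by a starting point and a value, so $\log|\mathcal Q|\le\lambda/2$.

For $q\in\mathcal Q$, set $v=q/\|q\|$ and let $u_v$ normalize $\sum_iv_iY_i^1$. Give $v$ the score $|\mathrm{cs}_\lambda((v_i\langle u_v,Y_i^2\rangle)_i)|$. The finder lists $u_0$ and the $u_v$ with the highest score. By Lemma 2, conditionally on subsequence 1, with probability at least $1-2e^{-\ell}$ every score is within $4\sqrt\lambda$ of its target $|\langle v,y^2\rangle\kappa(u_v)|$.

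Suppose $W_j\ge C\ell E$ for a large constant $C$. Approximate $y^4$ by starting a new piece whenever it moves more than $\sqrt{E/T}$ from the first value of the current piece. This creates at most $1+V\sqrt{T/E}=1+E^2/p$ pieces. Rounding their first values gives $q\in\mathcal Q$ with $\|q-y^4\|\le2\sqrt E$.

By (4), the corresponding $v$ has $\langle v,y^l\rangle\ge\sqrt{W_j}/2$ for $l=1,2$. By Lemma 3, its target is $\gtrsim W_j/\sqrt{p\ell}$ with probability $1-O(1/m)$. For large $C$, this lower bound exceeds $16\sqrt\lambda$. The winner's target is then also $\gtrsim W_j/\sqrt{p\ell}$. Every unit vector $v$ has $|\langle v,y^2\rangle|\le2\sqrt{W_j}$, so the winning direction satisfies $\kappa^2\gtrsim W_j/(p\ell)$.

The finder thus has threshold $(E_{\rm stat},O(\ell))$, and Proposition 1 gives the upper bound in Theorem 2. ∎

## C Proofs of the lower bounds

Throughout this appendix we use family (5) with $\theta$ uniform. Source-unlabeled examples have amplitude zero, so their law is known and independent of $\theta$. Let $\varsigma=1$ if $\pi_0\le1/2$ and $\varsigma=-1$ otherwise. We divide time into blocks and set

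$$\pi_t=\pi_0+\varsigma a\omega_i\quad\text{on block }i,\qquad\omega_i\in\{0,1\},\quad 0<a\le1/2.\tag{12}$$

A learner yields an estimate of $\omega_i$ by comparing the block average of $\varsigma(\widehat\pi_t-\pi_0)$ with $a/2$. By Jensen's inequality, a wrong bit on a block of length $w$ contributes at least $wa^2/4$ to $L_T$.

### C.1 Proof of the statistical lower bound

Put $E=E_{\rm stat}$, $K=\lfloor E^2/p\rfloor$ and $a=\frac14\sqrt{E/T}$. By (3), $1\le K\le T$. Use $K$ blocks with lengths between $T/(2K)$ and $2T/K$. Every path (12) has variation at most $Ka\le V$.

Compare two vectors $\omega$ that differ on one block $B$. Let $z$ list the amplitudes of all source and target observations under the vector whose bit is one. Then

$$\|z\|^2\le(m+Ta^2)/4\le E/2,\qquad\sum_{t\in B}z_t^2\le E/(32K)\le p/(16E).$$

Condition on all cells, and order the observations with $B$ last. Those outside $B$ have the same joint law under both vectors. Given the earlier signs, the sign at $t\in B$ has mean zero when the bit is zero. When the bit is one, it has mean $z_tM_t$, where $M_t$ is the posterior mean of $\theta_{J_t}$.

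The KL divergence of a sign with mean $x$ from a uniform sign lies in $[x^2/2,x^2]$. Thus $\mathbb EM_t^2$ is at most twice the mutual information between $\theta_{J_t}$ and the earlier signs in its cell. These signs are independent given $\theta_{J_t}$, so this information is at most $\sum_{s<t:\,J_s=J_t}z_s^2$. Averaging over the cells gives $\mathbb EM_t^2\le2\|z\|^2/p\le E/p$.

By the chain rule, the two data laws have KL divergence at most $1/16$. Their total variation distance is therefore at most $1/4$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), some $\omega$ forces at least $3K/8$ wrong bits in expectation. The risk is $\gtrsim Ta^2\gtrsim E$, which completes Theorem 2. ∎

### C.2 Two simulation lemmas

*Proof of Lemma 1.* We construct a random partial matching of $[r]$ under which each set of size $2l$ is a union of matched pairs with probability exactly $R^{-2l}$.

Let $f(x)=\sum_l\binom r{2l}x^l$, a polynomial of degree $\lfloor r/2\rfloor$ with $f(0)=1$. De Moivre's formula gives $f(-\tan^2\varphi)=\cos(r\varphi)/\cos^r\varphi$. This identifies all its roots, and

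$$f(x)=\prod_{i=1}^{\lfloor r/2\rfloor}(1+x\cot^2\varphi_i),\qquad\varphi_i=\frac{(2i-1)\pi}{2r}.$$

We have $\cot\varphi_i\le1/\varphi_1\le R$. So we may let $M$ be a sum of independent Bernoulli variables with parameters $R^{-2}\cot^2\varphi_i$. Then $\mathbb E(1+x)^M=f(x/R^2)$, and comparing coefficients gives

$$\mathbb E\binom Ml=\binom r{2l}R^{-2l}.$$

Choose a uniformly random matching with $M$ pairs. Exactly $\binom Ml$ sets of size $2l$ are unions of its pairs. By symmetry, each such set has the required probability.

Give the unmatched indices independent uniform signs. For each matched pair $s<t$, draw $\varepsilon_s$ uniformly and set $\varepsilon_t=\varepsilon_s\psi_{st}$. Given the matching, $\prod_{s\in I}\varepsilon_s$ has mean $R^{|I|}\prod_{s\in I}z_s$ if $I$ is a union of pairs, and mean zero otherwise. Its unconditional mean is therefore $\prod_{s\in I}z_s$ for even $|I|$ and zero for odd $|I|$. These are the Fourier coefficients of the target law, and they determine it. ∎

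**Lemma 6.** *Let $b$ be a sign with mean $\nu\chi$, where $\nu\in(0,1]$ is known and $\chi\in\{0,1\}$ is unknown. Let $\lambda\in\mathbb R^d$ satisfy $\|\lambda\|\le\nu/t$, with $t$ larger than an absolute constant. From $b$ we can generate, in time polynomial in $d$ and $t$, a vector within total variation $O(e^{-t/3})$ of independent signs with means $\chi\lambda_1,\dots,\chi\lambda_d$.*

*Proof.* For $x\in\{\pm1\}^d$, let $f(x)=\prod_i(1+\lambda_ix_i)-1$. Let $g$ be $f/\nu$ clipped to $[-1,1]$. Draw $x$ uniformly and accept it with probability $(1+bg(x))/2$. Repeat at most $\lceil t\rceil$ times, and output an arbitrary vector if all trials fail.

Under the uniform law, $\mathbb Ef=0$ and $\mathbb Ef^2\le e^{\|\lambda\|^2}-1\le\nu^2$. Moreover,

$$|\log(1+f(x))-\langle\lambda,x\rangle|\le\|\lambda\|^2\le\nu/4.$$

So $|f(x)|\le\nu$ whenever $|\langle\lambda,x\rangle|\le\nu/4$. Hoeffding's inequality gives $\Pr(|f|>\nu)\le2e^{-t^2/32}$. By Cauchy–Schwarz, $\mathbb E|g-f/\nu|\le\sqrt2e^{-t^2/64}$.

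Given $b$, each trial therefore succeeds with probability at least $1/3$. The density of an accepted vector is $(1+bg)/(1+b\,\mathbb Eg)$, which is within $O(e^{-t^2/64})$ of $1+bf/\nu$ in $L^1$. Averaging $1+bf/\nu$ over $b$ gives the target density $1+\chi f$. ∎

### C.3 Proof of the computational lower bound

*Proof of Theorem 3.* Write $x\approx y$ if $x/y=p^{o(1)}$. Write $x\ll y$ if $x/y\le p^{-c}$ for some constant $c>0$ and all large $p$. If $m\approx E_{\rm stat}$, then $E_{\rm poly}\approx E_{\rm stat}$ and both claims follow from Appendix C.1. So assume $m\ll E_{\rm stat}$, and suppose that a learner violates (a) or (b).

**Step 1: parameters.** Let $\rho_0=1$ in case (a) and $\rho_0=\sqrt p/m$ in case (b). Define

$$k_0=\Big(\frac{TV^2m}{p\rho_0^2}\Big)^{1/4},\qquad N_0=\rho_0^2k_0^2,\qquad a_0=\frac V{k_0}.$$

In both cases, the assumed risk bound equals $p^{-\epsilon}k_0p/m$. From (2) and $\rho_0\ge\sqrt p/m$,

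$$\frac{a_0^2T}{N_0}=\frac pm,\qquad a_0^2=\rho_0\sqrt{\frac{V^2p}{Tm}}\le\rho_0,\qquad\rho_0^2k_0\ge\Big(\frac{E_{\rm stat}}m\Big)^{5/4}\gg1.$$

In particular, $1\ll k_0\ll N_0\ll T$. Write $N_0=p^{c_*+o(1)}$ with $c_*>0$.

Given a graph size $n$, take $p=\lceil n^{1/c_*}\rceil$, $N=\lfloor n/3\rfloor$ and $w=\lfloor T/N\rfloor$. Fix a small $\eta\in(0,\epsilon/5)$, and put $a=p^{-2\eta}a_0$. Choose constants $\alpha,\delta$ so that $k=\lceil n^\alpha\rceil\approx p^{-\eta}k_0$ and $\rho=n^{-\delta}\approx\rho_0$. For small $\eta$ and large $n$,

$$\frac{\rho k}{\sqrt N}\approx p^{-\eta},\qquad\rho^2k\gg1,\qquad a^2w\approx\frac{p^{1-4\eta}}m,\qquad a^2\le p^{-4\eta}\rho_0,\qquad2ka\le V.\tag{13}$$

In case (a), $\delta=0$ and $0<\alpha<1/2$. In case (b), $\delta>0$ and, for small $\eta$, $1/2<\alpha<\min\{1,1/2+\delta\}$. So the relevant conjecture says that $\mathrm{PDS}(n,k,\rho)$ is hard. We now solve it.

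Split the vertices into fixed sets $I_1,I_2$ of size $N$ and a remainder $I_3$. By Chebyshev's inequality, with probability $1-o(1)$ each $|S\cap I_l|$ is within $\sqrt k\log p$ of $k|I_l|/n$. Condition on such an $S$.

Assign to each $i\in I_1$ a block of $w$ rounds, and let $\omega_i=\mathbf 1\{i\in S\}$. Consider the path (12), with $\pi_t=\pi_0$ on any leftover rounds. Its variation is at most $2ka\le V$. Steps 2–4 simulate the data for this path without knowing $\omega$.

**Step 2: vertex signs.** For $i\in I_1$, draw a sign $b_i$ whose mean given the graph is $\sum_{j\in I_2}A_{ij}/(\sqrt N\log p)$, clipped to $[-1,1]$. Given $S$, these signs are independent of each other and of the edges inside $I_1$.

If $\omega_i=0$, then $\mathbb Eb_i=0$ by symmetry. If $\omega_i=1$, the sum has mean $\rho|S\cap I_2|\le\sqrt N$. By Hoeffding's inequality, clipping then occurs with superpolynomially small probability. Hence

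$$\mathbb Eb_i=\nu+O\big(\rho\sqrt{k/N}\big),\qquad\nu:=\frac{\rho k\sqrt N}{n\log p}\approx p^{-\eta}.$$

At most $k$ vertices have $\omega_i=1$, and all means are $o(1)$. The KL divergence of $(b_i)$ from independent signs with means $\nu\omega_i$ is therefore $O(\rho^2k^2/N)=o(1)$. At a total variation cost of $o(1)$, we may assume that $\mathbb Eb_i=\nu\omega_i$ exactly.

**Step 3: cells.** Generate the source-unlabeled examples and the leftover rounds directly, since they have amplitude zero. Draw uniform cells for the remaining observations, of which there are at most $2p$. Let $R=\lceil\log p\rceil$. With probability at least $1-p2^R/R!=1-o(1)$, no cell receives more than $R$ of them.

Call each block a *group*, and let the labeled positives form one more group. Take two groups, possibly equal, of sizes $g$ and $g'$. Reveal their cells one at a time, starting with the first group. Count the members of the second group that land in a cell already occupied by the first. This count is dominated by a $\mathrm{Binomial}(g',g/p)$ variable, so it is $O(R+gg'/p)$ except with probability $p^{-3}$. Each such member creates at most $R$ pairs. With probability $1-o(1)$, every two groups therefore contribute at most

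$$O\big(R^2(1+gg'/p)\big)\tag{14}$$

pairs of observations that share a cell. Condition on cells with these properties.

**Step 4: signs.** First suppose $\gamma\le2/R$. We apply Lemma 1 separately in every cell. It requires the following independent pair signs.

| Pair of observations | Required mean | Generated from |
|---|---|---|
| blocks $i\ne i'$ | $R^2a^2\omega_i\omega_{i'}/4$ | $A_{ii'}$ |
| both in block $i$ | $R^2a^2\omega_i/4$ | $b_i$ |
| a positive and block $i$ | $\varsigma R^2\gamma a\omega_i/4$ | $b_i$ |
| two positives | $R^2\gamma^2/4\le1$ | fresh randomness |

We generate all signs assigned to one $A_{ii'}$, or to one $b_i$, by a single use of Lemma 6. By (13) and (14), the coefficient vector requested from $A_{ii'}$ has norm

$$O\big(R^3(a^2+a^2w/\sqrt p)\big)\le p^{-4\eta+o(1)}\rho_0\ll\rho.$$

The vector requested from $b_i$ has norm at most this quantity plus

$$O\big(R^3\gamma a(1+\sqrt{n_+w/p})\big)=O\big(R^3(a+\sqrt{ma^2w/p})\big)\le p^{-2\eta+o(1)}.$$

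The total is $\ll\nu$. So Lemma 6 applies with $t=p^{\eta/2}$ in every case. Its errors sum to $o(1)$ over the $O(N^2)$ uses.

If $\gamma>2/R$, we change the procedure only in cells that contain a labeled positive. In such a cell we draw $\theta_J$ ourselves and generate the signs of the positives directly. An observation from block $i$ receives $\theta_J$ times a sign with mean $\varsigma a\omega_i/2$, generated from $b_i$. The number of these requests is at most the number of same-cell pairs between the positives and block $i$. Also $a/2\le R^2\gamma a/4$. The same norm bounds therefore hold.

The coordinates of $\theta$ are independent, so in the target law the cells are independent given their contents. The simulated data are thus within total variation $o(1)$ of data from (5), with uniform $\theta$ and path (12).

**Step 5: recovery.** Run the learner on these data, and let $\widehat S\subseteq I_1$ be the set of blocks whose bit is estimated as one. For every $\theta$, the expected loss on exact data is at most

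$$p^{-\epsilon}k_0p/m\approx p^{5\eta-\epsilon}ka^2w\ll ka^2w.$$

Each wrong bit costs at least $a^2w/4$. By Markov's inequality and Step 4, $|\widehat S\,\triangle\,(S\cap I_1)|=o(k)$ with probability $1-o(1)$.

Now let $U$ be any fixed vertex set with $|U|\le k$ and $|U\cap S|\ge k/4$. For $v\notin U$, the sum $\sum_{i\in U}A_{vi}$ has mean at least $\rho k/4$ if $v\in S$, and mean zero otherwise. By Hoeffding's inequality, comparing it with $\rho k/8$ misclassifies $v$ with probability at most $e^{-\rho^2k/128}=o(1/n)$.

Given $S$, the set $\widehat S$ is independent of the edges meeting $I_3$. The test with $U=\widehat S$ therefore recovers $S\cap I_3$ exactly, with probability $1-o(1)$. The test with the fixed set $U=S\cap I_3$ classifies all of $I_1\cup I_2$ correctly, also with probability $1-o(1)$. Applying the two tests in turn outputs $S$.

All steps take time polynomial in $p$, and hence in $n$. This contradicts Conjecture 1 in case (a) and Conjecture 2 in case (b). The reduction generates the whole stream in advance and knows $V$ and $P_{\pi_0}$, which proves the last assertion of the theorem. ∎
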